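\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{ON HAMILTONIAN AS LIMITING GRADIENT\\ UNDER OPTIMALITY ALONG\\ ONE SEQUENCE OF HORIZONS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an infinite horizon Bolza problem with free right end, whose dynamics and integrand are continuously differentiable in time and state. In the autonomous discounted case, Khlopin proved that a uniformly overtaking optimal process with convergent payoff has a limiting solution of the Pontryagin Maximum Principle that satisfies the Michel condition.

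Keeping the convergence of the payoff, we show that asymptotic optimality along a single sequence of horizons $\tau_n$ is enough; this is the weakly uniformly overtaking criterion. The limiting gradient is then taken along horizons $\theta_n$ with $\theta_n-\tau_n\to0$. An example shows that the horizons have to be moved and that no rate can be guaranteed. The transversality condition at zero is convexified, which changes nothing if the initial set is convex and the initial cost is smooth or convex. For uniformly overtaking optimal processes, neither adjustment is needed.

The theorem also covers nonautonomous problems. One limiting solution satisfies a Michel-type identity simultaneously for all one-parameter symmetries that fix or shift time and rescale the payoff.
\end{abstract}

\section*{Introduction}

On an infinite horizon, the Pontryagin Maximum Principle (PMP) comes without a terminal condition for the adjoint variable \cite{Halkin}. This paper is about the compatibility of two substitutes for that condition.

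The first is due to Michel \cite{Michel}. For autonomous dynamics and the payoff $\int_0^\infty e^{-rt}L(x,u)\,dt$, it prescribes the maximized Hamiltonian:
\[
-H^*(T)=\lambda^* r\int_T^\infty e^{-rt}L(x^*(t),u^*(t))\,dt\qquad\forall T\ge0.
\]
For other settings see \cite{AK,SS,Ye}. The second goes back to Seierstad \cite{Sei}. It asks the co-state arc to be a \emph{limiting solution}, that is, a limit of suitably scaled gradients of finite horizon payoffs. When these gradients converge, this gives the Aseev--Kryazhimskii formula \cite{AK,AV}.

Multipliers need not be unique, so separate proofs of the two conditions do not produce one multiplier with both properties. Khlopin \cite{Kh15} proved that a limiting solution exists if the process is asymptotically optimal along one sequence of horizons. In \cite{Kh17}, the closest earlier work, he obtained a limiting solution that also satisfies the Michel condition. For this he assumed that the payoff converges and that the process is asymptotically optimal along \emph{all} sequences of horizons. His later paper \cite{Kh19} treats the still weaker criterion of weakly overtaking optimality. There the co-state is located only in the convex hull of the limiting gradients, and the Michel condition is not among the conclusions of the main theorems.

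We improve the theorem of \cite{Kh17} in two ways. First, the two conditions are shown to be compatible under the optimality hypothesis of \cite{Kh15}, provided the payoff converges. The statement of \cite{Kh17} is false verbatim under this hypothesis. It becomes true once the horizons are allowed to move by $o(1)$ and the condition at zero is convexified. Second, as noted in \cite{Kh17}, the Michel condition is a single scalar equation. We obtain such an equation for every one-parameter symmetry that fixes or shifts time and rescales the payoff, and all of them hold for the same limiting solution. With $m$ state variables, $m$ symmetries that are independent of each other and of the motion force normality and determine the co-state. The problem need not be autonomous.

Some individual consequences have known counterparts without the limiting property. See \cite{Kam} for transversality derived from homogeneity, \cite{Torres} for conservation laws generated by symmetries, and \cite{CF} for sensitivity relations.

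The difficulty is the following. The Michel condition comes from a change of time, and a change of time moves the horizon away from $\tau_n$, to where no optimality is assumed. The given process is then no longer a near minimizer of the auxiliary problems, so the Ekeland principle cannot be used as in \cite{Kh17}. We treat the horizon as a parameter and find near critical points by a deformation argument of mountain pass type, in the manner of \cite{AR,Chang}. Other borrowed tools are the change of time \cite{DM,Michel}, the backtracking step of \cite{Kh15,Kh17}, and the idea of pricing artificial displacements of the state through the value function \cite{CV}.

Section~\ref{s1} states the problem, and Section~\ref{s2} defines limiting solutions. Section~\ref{s3} contains the main result (Theorem~\ref{main}), its corollaries and three examples. The lemmas and the proof occupy Sections~\ref{s4} and~\ref{s5}.

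\section{Problem statement and definitions}\label{s1}

Let $\X=\R^m$ and $\Y=\R\times\X$. Points of $\Y$ are written $y=(t,x)$. The problem is
\begin{equation}\label{P}
\begin{gathered}
\text{minimize } l(x(0))+\int_0^\infty f_0(t,x,u)\,dt\\
\text{subject to } \dot x=f(t,x,u),\quad u\in U,\quad x(0)\in\C.
\end{gathered}
\end{equation}
Here $U$ is a Borel subset of a Euclidean space. Admissible controls are the measurable, locally bounded functions with values in $U$. Throughout the paper:
\begin{itemize}
\item $\C\subset\X$ is closed, and $l:\X\to\R$ is locally Lipschitz;
\item $f:\Y\times U\to\X$ and $f_0:\Y\times U\to\R$ are Borel in $u$ and continuously differentiable in $y$;
\item $f$, $f_0$ and their derivatives in $y$ are bounded on bounded sets;
\item $|f(t,x,u)|/(1+|x|)$ is bounded when $(t,u)$ ranges over a bounded set.
\end{itemize}
One could instead ask for bounds that are locally summable along every admissible control, as is done in \cite{Kh17}. This is the same requirement, because a control may spend time $2^{-k}$ at a point where the bound exceeds $2^k$. The problem of \cite{Kh17} is the \emph{discounted case}
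\[
f=f(x,u),\qquad f_0=e^{-rt}L(x,u),\qquad r\in\R.
\]

For $y=(t,x)$ and $\theta\ge t$, let $V(y;\theta)\in[-\infty,\infty)$ be the infimum of $\int_t^\theta f_0$ over all admissible controls, the trajectory starting from $x$ at time $t$. Put
\[
W(\theta)=\inf_{b\in\C}\big[l(b)+V(0,b;\theta)\big].
\]
Fix an admissible process $(x^*,u^*)$ and write
\[
b_*=x^*(0),\qquad y^*(t)=(t,x^*(t)),\qquad J_*(T)=\int_0^Tf_0(y^*(t),u^*(t))\,dt.
\]

\begin{definition}[see \cite{Kh15}]
Let $\Delta(\theta)=l(b_*)+J_*(\theta)-W(\theta)\ge0$, and let $\tau=(\tau_n)$ increase to infinity. The process $(x^*,u^*)$ is \emph{$\tau$-optimal} if $\Delta(\tau_n)\to0$. It is \emph{weakly uniformly overtaking optimal} if it is $\tau$-optimal for some $\tau$, that is, if $\liminf_{\theta\to\infty}\Delta(\theta)=0$. It is \emph{uniformly overtaking optimal} if $\lim_{\theta\to\infty}\Delta(\theta)=0$.
\end{definition}

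As in \cite{Kh17}, we assume that the payoff of this one process converges:
\begin{equation}\label{conv}
J_{**}=\lim_{T\to\infty}J_*(T)\in\R .
\end{equation}
Its tail is $R(T)=J_{**}-J_*(T)$, and its full cost is $W_*=l(b_*)+J_{**}$. Under \eqref{conv}, $\tau$-optimality means that $W(\tau_n)\to W_*$.

We write $\partial_L$ for the limiting subdifferential, $N_L^D$ for the limiting normal cone to a closed set $D$, and $\partial_C=\operatorname{co}\partial_L$ for the Clarke subdifferential. The following facts about locally Lipschitz functions are standard \cite{Clarke,Vinter}.
\begin{itemize}
\item The maps $\partial_LF$ and $\partial_CF$ are locally bounded, have nonempty values, and have closed graphs. The graph of $N_L^D$ is closed.
\item $\partial_C(F_1+F_2)\subset\partial_CF_1+\partial_CF_2$.
\item Along a $C^1$ curve $w(\cdot)$, we have $\frac{d}{ds}F(w(s))\le\max\{\zeta\dot w(s):\zeta\in\partial_CF(w(s))\}$ for almost all $s$.
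\item If $w$ is a local minimizer of a finite sum $\sum F_i$ on $D$, then $0\in\sum\partial_LF_i(w)+N_L^D(w)$.
\end{itemize}
Let $d_\C$ be the distance to $\C$ and $\R_+=[0,\infty)$. Following Cornet and Czarnecki \cite{CC}, we use the closed cone
\[
\widetilde N^{\C}(b_*)=\big\{\lim\zeta_n:\ \zeta_n\in\R_+\partial_Cd_\C(b_n),\ b_n\in\X,\ b_n\to b_*\big\}.
\]
For convex $\C$ it is the usual normal cone, since $\partial_Cd_\C(b)$ then consists of normals at the projection of $b$ onto $\C$.

\section{Limiting solutions of the Pontryagin Maximum Principle}\label{s2}

Set $H(y,u,\psi,\lambda)=\psi f(y,u)-\lambda f_0(y,u)$ and $g(y,u)=(1,f(y,u))$. With time as an additional state variable, the state and adjoint equations for the control $u^*$ are
\begin{subequations}
\begin{align}
\dot y(t)&=g(y(t),u^*(t)),\label{state}\\
-\dot p(t)&=p(t)\frac{\partial g}{\partial y}(y(t),u^*(t))-\lambda\frac{\partial f_0}{\partial y}(y(t),u^*(t)).\label{adj}
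\end{align}
\end{subequations}
We write $p=(-H^*,\psi)$. Then \eqref{adj} reads $-\dot\psi=\partial H/\partial x$, $\dot H^*=\partial H/\partial t$.

For $0\le T\le\theta$ and $y\in\Y$, let $y(\cdot)$ solve \eqref{state} with $y(T)=y$, and put
\[
J^T(y;\theta)=\int_T^\theta f_0(y(t),u^*(t))\,dt.
\]
This function and its gradient $\nabla J^T$ in $y$ are continuous in $(y,\theta)$. Along any solution $y(\cdot)$ of \eqref{state}, the solution of \eqref{adj} with $p(\theta)=0$ is
\begin{equation}\label{cauchy}
p(T)=-\lambda\nabla J^T(y(T);\theta).
\end{equation}

\begin{definition}\label{lim}
Let $\theta_n\to\infty$. A nonzero solution $(p,\lambda)$ of \eqref{adj} along $y^*$ is \emph{$\theta$-limiting} if there are a subsequence $(\theta'_n)$ of $(\theta_n)$, solutions $y_n(\cdot)$ of \eqref{state} with $y_n(0)\to y^*(0)$, and positive numbers $\lambda_n\to\lambda$ such that
\[
-\lambda_n\nabla J^0(y_n(0);\theta'_n)\to p(0),\qquad J^0(y_n(0);\theta'_n)\to J_{**}.
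\]
\end{definition}

By \eqref{cauchy} and continuous dependence on initial data, such a solution satisfies
\begin{equation}\label{limgrad}
(-H^*(T),\psi(T))=-\lim_{n\to\infty}\lambda_n\nabla J^T(y_n(T);\theta'_n),\quad y_n(T)\to y^*(T)\qquad\forall T\ge0.
\end{equation}
In the discounted case, $J^T(T+s,b;\theta)=e^{-rs}J^T(T,b;\theta)$. In the $x$-component of \eqref{limgrad}, the factor $e^{-rs}\to1$ can be absorbed into $\lambda_n$. Hence \eqref{limgrad} gives both limiting conditions of \cite{Kh17}, the one for $x$ and the one for $(x,t)$. The convergence of the payoffs in Definition~\ref{lim} is the refinement from \cite[Proposition~2.1]{Kh15}.

For comparison we recall the theorem to be improved. It is not used in our proofs.

\begin{theorem}[Khlopin \cite{Kh17}]\label{old}
In the discounted case, let $L$ be lower semicontinuous in $u$, and let $\partial f/\partial x$, $\partial L/\partial x$ be locally Lipschitz in $x$. Let $(x^*,u^*)$ be uniformly overtaking optimal and satisfy \eqref{conv}. Then, for every $\tau$, there is a nontrivial solution $(\psi,\lambda)$ of the PMP, with maximized Hamiltonian $H^*$, such that \eqref{limgrad} holds along a subsequence of $\tau$, $-H^*=\lambda rR$, and $\psi(0)\in\lambda\partial_Ll(b_*)+N_L^\C(b_*)$.
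\end{theorem}

\section{The main result}\label{s3}

The Michel condition reflects the fact that the remainder of any process can be started a little earlier or later at a known price. The next definition describes all displacements of this kind. It requires no regularity of $V$, and Corollary~\ref{sym} shows how to verify it from the data.

\begin{definition}\label{tail}
A triple $(\xi,\eta,\mu)\in\R\times\X\times\R$ is a \emph{tail direction at $T\ge0$} if there are numbers $\delta>0$, $\nu\in\R$, a function $\omega\ge0$ with $\omega(\theta)\to0$ as $\theta\to\infty$, and a map
\[
\Psi_s(t,x)=(t+\xi s,\,X(s,t,x))
\]
with the following properties. The map $X$ is $C^1$ near $(0,y^*(T))$, $X(0,t,x)=x$, $\frac{\partial X}{\partial s}(0,y^*(T))=\eta$, and
\begin{equation}\label{imp}
V(y;\theta)<c\quad\Longrightarrow\quad V(\Psi_s(y);\theta+\nu s)<c+\mu s+\omega(\theta)
\end{equation}
whenever $0\le s\le\delta$, $|y-y^*(T)|\le\delta$, $|c-R(T)|\le\delta$, and $\theta\ge1/\delta$.
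\end{definition}

\begin{theorem}\label{main}
Let $(x^*,u^*)$ be $\tau$-optimal for problem \eqref{P} and satisfy \eqref{conv}. Then there are a sequence $\theta$ with $\theta_n-\tau_n\to0$ and a $\theta$-limiting solution $(p^*,\lambda^*)$, $p^*=(-H^*,\psi^*)$, with $\lambda^*\in\{0,1\}$ and $(\psi^*,\lambda^*)\ne0$, such that
\begin{subequations}
\begin{align}
H(y^*(t),u,\psi^*(t),\lambda^*)&\le H^*(t)&&\text{for all }t\ge0,\ u\in U;\label{max1}\\
H(y^*(t),u^*(t),\psi^*(t),\lambda^*)&=H^*(t)&&\text{for almost all }t\ge0;\label{max2}\\
\psi^*(0)&\in\lambda^*\partial_Cl(b_*)+\widetilde N^\C(b_*);\label{zero}
\end{align}
and, for every $T\ge0$ and every tail direction $(\xi,\eta,\mu)$ at $T$,
\begin{equation}\label{ineq}
H^*(T)\,\xi-\psi^*(T)\,\eta\le\lambda^*\mu.
\end{equation}
In the discounted case this solution satisfies the Michel condition
\begin{equation}\label{michel}
-H^*(T)=\lambda^*r\int_T^\infty e^{-rt}L(x^*(t),u^*(t))\,dt\quad\forall T\ge0,\qquad\lim_{T\to\infty}H^*(T)=0.
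\end{equation}
If the process is uniformly overtaking optimal, then, for every $\tau$, one can take $\theta=\tau$ and replace \eqref{zero} by
\begin{equation}\label{zeroL}
\psi^*(0)\in\lambda^*\partial_Ll(b_*)+N_L^\C(b_*).
\end{equation}
\end{subequations}
\end{theorem}

The last assertion contains Theorem~\ref{old}. The abnormal case described in \cite{Kh17} follows too. Indeed, let $\lambda^*=0$ in the discounted case. Then $\psi^*(0)\neq0$, so the $x$-gradients in Definition~\ref{lim} are unbounded. Moreover, $H^*\equiv0$, and so $\psi^*f(x^*,u^*)=0$ almost everywhere.

\begin{remark}
Conditions \eqref{zero} and \eqref{zeroL} coincide if the initial state is fixed, or if $\C$ is convex and $l$ is convex or $C^1$. We do not know whether \eqref{zeroL} can be secured for general $(l,\C)$ under $\tau$-optimality alone.
\end{remark}

In the corollaries below, the hypotheses of Theorem~\ref{main} are in force. All of them refer to one and the same solution $(p^*,\lambda^*)$.

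\begin{corollary}\label{sym}
Let $\xi,\kappa\in\R$ and $s_0>0$, and let $\varrho\ge0$ be summable on every half-line $[t,\infty)$. Let $X:(-s_0,s_0)\times\Y\to\X$ be $C^1$ with $X(0,t,x)=x$. Suppose that, for every $s\in[0,s_0)$, there is a Borel map $P_s:\Y\times U\to U$, bounded on bounded sets, such that
\begin{equation}\label{symm}
\begin{aligned}
f(t+\xi s,X,P_s)&=\frac{\partial X}{\partial t}+\frac{\partial X}{\partial x}f(t,x,u),\\
f_0(t+\xi s,X,P_s)&\le e^{\kappa s}f_0(t,x,u)+s\varrho(t)
\end{aligned}
\end{equation}
for all $(t,x,u)$, where $X=X(s,t,x)$ and $P_s=P_s(t,x,u)$. Put $\eta(T)=\frac{\partial X}{\partial s}(0,y^*(T))$. Then
\[
H^*(T)\xi-\psi^*(T)\eta(T)\le\lambda^*\Big(\kappa R(T)+\int_T^\infty\varrho(t)\,dt\Big)\qquad\forall T\ge0.
\]
If $\varrho=0$ and the assumption holds for all $s\in(-s_0,s_0)$, we call the family a \emph{symmetry}. For every symmetry,
\begin{equation}\label{noether}
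H^*(T)\xi-\psi^*(T)\eta(T)=\lambda^*\kappa R(T)\qquad\forall T\ge0,
\end{equation}
and this quantity tends to zero as $T\to\infty$.
\end{corollary}

\begin{proof}
Let $V(t_0,x_0;\theta)<c$. Take a process $(x,u)$ on $[t_0,\theta]$ that starts from $x_0$ and costs less than $c$. By \eqref{symm}, the formulas
\[
\tilde x(t+\xi s)=X(s,t,x(t)),\qquad\tilde u(t+\xi s)=P_s(t,x(t),u(t))
\]
define a process from $\Psi_s(t_0,x_0)$ with horizon $\theta+\xi s$. It costs less than $e^{\kappa s}c+s\int_{t_0}^\infty\varrho$. Take any $\mu>\kappa R(T)+\int_T^\infty\varrho$. For small $s\ge0$ and $(t_0,c)$ near $(T,R(T))$, the last bound is at most $c+\mu s$. So $(\xi,\eta(T),\mu)$ is a tail direction with $\nu=\xi$ and $\omega=0$, and \eqref{ineq} applies. For a symmetry, repeat the argument with $-s$ in place of $s$.
\end{proof}

For example, let $U$ be a cone, and let $f$ and $f_0$ be positively homogeneous in $(x,u)$ of degrees $1$ and $\kappa$. Then $X=e^sx$, $P_s=e^su$ is a symmetry, and $\psi^*(T)x^*(T)=-\lambda^*\kappa R(T)\to0$; compare \cite{Kam}.

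\begin{corollary}
Suppose there are $m$ symmetries, with data $\xi_i,\eta_i,\kappa_i$, such that the vectors $g(y^*(T),u^*(T))$ and $(\xi_i,\eta_i(T))$, $i=1,\dots,m$, form a basis of $\Y$ for all $T$ in a set of positive measure. Then $\lambda^*=1$, and, for almost all such $T$, $p^*(T)$ is the unique solution $p$ of the linear system
\[
p\,g(y^*(T),u^*(T))=f_0(y^*(T),u^*(T)),\qquad p\,(\xi_i,\eta_i(T))=-\kappa_iR(T),\quad i=1,\dots,m.
\]
\end{corollary}

\begin{proof}
By \eqref{max2} and \eqref{noether}, $p^*(T)$ solves this system with the right-hand sides multiplied by $\lambda^*$. If $\lambda^*=0$, then $p^*(T)=0$, and the whole solution is zero, which is excluded.
\end{proof}

The one-sided form of Corollary~\ref{sym} covers nonexponential discounting, including the hyperbolic one.

\begin{corollary}
Let $f=f(x,u)$ and $f_0=D(t)L(x,u)$, where $L\ge0$, $D\in C^1(\R)$ is positive, and $|\dot D|\le\bar rD$ for a constant $\bar r$. Then, for all $T\ge0$,
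\[
|H^*(T)|\le\lambda^*\bar rR(T),\qquad H^*(T)=\lambda^*\int_T^\infty\dot D(t)L(x^*(t),u^*(t))\,dt.
\]
\end{corollary}

\begin{proof}
We have $D(t\pm s)\le e^{\bar rs}D(t)$ for $s\ge0$. Corollary~\ref{sym} with $X=x$, $P_s=u$, $\xi=\pm1$, $\kappa=\bar r$ gives the estimate. Thus $H^*(T)\to0$, and it remains to integrate $\dot H^*=-\lambda^*\dot DL$.
\end{proof}

When the finite horizon values have a Lipschitz limit, the same solution is a shadow price; compare \cite{CF} and \cite[Corollary~3]{Kh17}.

\begin{corollary}
Suppose that, as $\theta\to\infty$, the functions $V(\cdot;\theta)$ converge uniformly near $y^*(T)$ to a Lipschitz function $V^\infty$. Then $\lambda^*=1$ and $(H^*(T),-\psi^*(T))\in\partial_CV^\infty(y^*(T))$.
\end{corollary}

\begin{proof}
Let $z=(\xi,\eta)\in\Y$, and let $\mu$ exceed the Clarke directional derivative $\max\{\zeta z:\zeta\in\partial_CV^\infty(y^*(T))\}$. Then $V^\infty(y+sz)\le V^\infty(y)+\mu s$ for $y$ near $y^*(T)$ and small $s\ge0$. So \eqref{imp} holds with $\Psi_s(y)=y+sz$, $\nu=0$, and $\omega(\theta)=2\sup|V(\cdot;\theta)-V^\infty|$, the supremum being over the given neighbourhood. By \eqref{ineq},
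\[
-p^*(T)z\le\lambda^*\max\{\zeta z:\zeta\in\partial_CV^\infty(y^*(T))\}\qquad\forall z\in\Y.
\]
This rules out $\lambda^*=0$ and gives the inclusion.
\end{proof}

\begin{remark}
If \eqref{conv} fails, choose $S\in C^2(\R)$ with $J_*(T)-S(T)\to0$ and replace $f_0$ by $f_0-\dot S(t)$. This does not change $\Delta$, so Theorem~\ref{main} applies to the modified problem. Symmetries with $\xi=\kappa=0$ survive the modification, but the time shift in general does not.
\end{remark}

We finish with three examples, all in the discounted case.

\begin{example}[The horizons have to be moved, and no rate is possible]\label{ex1}
Let $\eps_n>0$ tend to zero. Choose $q\in C^1(\R_+)$ with $q(0)=0$ such that $\dot q\ge1$ is nondecreasing, $\dot q(t)\to\infty$, and $\eps_n\dot q(n+1)\to0$. Let $\beta:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac14,\frac14]$, and supported in $(-\frac12,\frac12)$. Put
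\[
\Phi(x)=\sin(2\pi x_1)\sum_{k\ge1}\beta(x_2-q(k)),\qquad x\in\R^2,
\]
and consider the problem with
\[
f=(1,u),\quad U=\R,\quad f_0=\nabla\Phi(x)\,(1,u),\quad r=0,\quad l=0,\quad\C=\{0\}.
\]
The payoff of any trajectory on $[0,T]$ is $\Phi(x(T))-\Phi(x(0))$. For admissible processes it vanishes at $T=n$, so all of them are $\tau$-optimal for $\tau_n=n$.

Take $x^*(t)=(t,q(t))$. If $J_*(T)\ne0$, then $|q(T)-q(k)|<\frac12$ for some integer $k$. For $T\geq1$ this gives $|T-k|\le1/(2\dot q(T-1))$. Hence $|J_*(T)|\le\pi/\dot q(T-1)\to0$, and \eqref{conv} holds.

Now let $\theta_n=n+O(\eps_n)$; the choice $\theta=\tau$ is included. Then $q(\theta_n)-q(n)\to0$. For large $n$ and $|b|\le\frac18$, therefore,
\[
J^0(s,b;\theta_n)=\sin2\pi(\theta_n+b_1).
\]
Up to a positive factor, the only $\theta$-limiting solution thus has $\lambda=1$ and $\psi(0)=(-2\pi,0)$. The adjoint equation gives $\psi(t)=\nabla\Phi(x^*(t))-(2\pi,0)$, whence
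\[
H(y^*(t),u,\psi(t),1)=-2\pi\qquad\text{for all }t,u.
\]
The Michel condition fails. So the relation $\theta_n-\tau_n\to0$ in Theorem~\ref{main} cannot be replaced by $\theta=\tau$, or by any rate fixed in advance.
\end{example}

\begin{example}[Condition \eqref{ineq} adds information]
Minimize $\int_0^\infty e^{-t}(x+u)^2dt$ subject to $\dot x=2x+u$, $u\in\R$, $x(0)=1$. The process $x=e^t$, $u=-e^t$ has zero cost and is uniformly overtaking optimal.

The process $x\equiv1$, $u\equiv-2$ has cost $1$, yet it satisfies every conclusion of Theorem~\ref{old}. Take $\lambda=1$ and $\psi=-2e^{-t}$. The PMP holds, and $-H^*(T)=e^{-T}=R(T)$. Furthermore,
\[
J^0(s,1+z;\theta)=e^{-s}\Big[1-e^{-\theta}-2z(e^\theta-1)+\tfrac13z^2(e^{3\theta}-1)\Big].
\]
At $s=0$, $z=3e^\theta/(e^{3\theta}-1)\to0$, this function tends to $1$ and its gradient tends to $(-1,2)=-p(0)$. So the solution is $\tau$-limiting for every $\tau$.

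Theorem~\ref{main} rejects this process. The symmetry $X=x+se^t$, $P_s=u-se^t$, $\xi=\kappa=0$ forces $\psi^*\equiv0$. The maximum condition at $u=-2$ then forces $\lambda^*=0$.
\end{example}

\begin{example}[Weakly overtaking optimality is not enough]
Oscillating payoffs of this kind are well known; compare \cite[Example~5.3]{Kh19}. Let $U$ be a point, $f=(x_2,-x_1)$, $f_0=x_2$, $l(b)=b_1$, and $\C=\R^2$. The total cost on $[0,T]$ from $b$ is $b_1\cos T+b_2\sin T$. Its upper limit is nonnegative for each $b$, so $x^*\equiv0$ is weakly overtaking optimal; it also satisfies \eqref{conv}. The gradients of $J^0$ are bounded. Hence every limiting solution, along any sequence, can be normalized to $\lambda=1$, and then $|\psi(0)-(1,0)|=1$. But \eqref{zero} requires $\psi(0)=(1,0)$.
\end{example}

\section{Auxiliary lemmas}\label{s4}

The first lemma takes the place of the Ekeland principle. It does not assume that $w_*$ nearly minimizes $F(\cdot,h)$ for any $h$.

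\begin{lemma}\label{pass}
Let $B$ be the closed ball of radius $\gamma\in(0,1]$ centred at a point $w_*$ of a Euclidean space $E$, and let $I$ be a compact interval. Let $F(w,h)=F_0(w)+G(w,h)$, where $F_0:E\to\R$ is locally Lipschitz, and $G$, $\nabla_wG$ are continuous on $B'\times I$ for an open set $B'\supset B$. Let $d:E\to\R$ be locally Lipschitz with $d(w_*)=0$. Put $\eps=\gamma^2/3$, and suppose that, for some $\sigma>0$:
\begin{enumerate}
\item[(i)] $F(w_*,h)\le\eps$ for all $h\in I$;
\item[(ii)] for every continuous $w:I\to B$ with $d(w(\cdot))\le\sigma$, there is $h\in I$ such that $F(w(h),h)\ge-\eps$.
\end{enumerate}
Then there is $(w,h)\in B\times I$ with $|F(w,h)|\le\eps$ and $\operatorname{dist}(0,\Sigma(w,h))\le\gamma$, where
\[
\Sigma(w,h)=\partial_CF_0(w)+\nabla_wG(w,h)+\R_+\partial_Cd(w).
\]
\end{lemma}

\begin{proof}
Suppose that the distance exceeds $\gamma$ at every point of the compact set $Z=\{(w,h)\in B\times I:|F(w,h)|\le\eps\}$.

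For $z=(w,h)\in Z$, let $\zeta_z$ be the element of least norm in the closure of the convex set $\Sigma(z)$, and put $e_z=-\zeta_z/|\zeta_z|$. Then $\zeta e_z\le-|\zeta_z|<-\gamma$ for all $\zeta\in\Sigma(z)$. The last summand of $\Sigma(z)$ is a cone, so $\zeta'e_z\le0$ for all $\zeta'\in\partial_Cd(w)$. By upper semicontinuity, $z$ has a neighbourhood $O_z$ such that, on $O_z\cap(B\times I)$,
\[
\zeta e_z<-\gamma\quad\forall\zeta\in\partial_CF_0+\nabla_wG,\qquad\zeta'e_z<\sigma\quad\forall\zeta'\in\partial_Cd.
\]
Cover $Z$ by finitely many sets $O_{z_i}$. Take smooth functions $\chi_i\ge0$ on $E\times\R$, compactly supported in $O_{z_i}$, with $\sum\chi_i\le1$ everywhere and $\sum\chi_i=1$ on $Z$. Put $e=\sum\chi_ie_{z_i}$, and $e=0$ if $Z$ is empty. For $h\in I$, solve
\[
\frac{\partial w}{\partial s}=e(w,h),\qquad w(0,h)=w_*,\qquad0\le s\le\gamma.
\]
The solution is continuous in $h$, and it stays in $B$ because $|e|\le1$.

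Along it, $d$ grows at rate at most $\sigma$, so $d(w(\gamma,h))\le\sigma$. The function $s\mapsto F(w(s,h),h)$ does not increase, and its derivative is at most $-\gamma$ at almost all $s$ with $(w(s,h),h)\in Z$. By (ii), $F(w(\gamma,h),h)\ge-\eps$ for some $h$. For this $h$, monotonicity and (i) show that $(w(s,h),h)\in Z$ for all $s\in[0,\gamma]$. Then $F(w(\gamma,h),h)\le\eps-\gamma^2=-2\eps$, a contradiction.
\end{proof}

We use three types of \emph{elementary variations}. With each we associate a linear functional $a(p,\lambda)$ on the solutions of \eqref{adj} along $y^*$.
\begin{itemize}
\item An \emph{insertion} is given by $T\ge0$ and $u\in U$. Its functional is
\[
a=\lambda f_0(y^*(T),u)-p(T)g(y^*(T),u).
\]
\item A \emph{slowdown} is given by $T\ge0$. Its functional is
\[
a=\int_0^T\big[p(t)g(y^*(t),u^*(t))-\lambda f_0(y^*(t),u^*(t))\big]dt.
\]
\item A \emph{displacement} is given by $T\ge0$ and a tail direction $(\xi,\eta,\mu)$ at $T$, together with $\Psi,\delta,\nu,\omega$ from Definition~\ref{tail}. Its functional is
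\[
a=\lambda\mu+p(T)(\xi,\eta).
\]
\end{itemize}

Fix $N\ge1$ elementary variations and mark their data by the index $i$. Let $\mathcal I,\mathcal S,\mathcal D$ be the sets of indices of the three types, and fix $\bar T>\max T_i$. For $w=(b,\alpha)\in\X\times\R^N$ near $w_*=(b_*,0)$, we construct a path in $\Y$ on $[0,\bar T]$, together with its cost.

The path starts at $(0,b)$. Between the times $T_i$ it obeys
\[
\dot y=v(t)g(y,u^*(t)),\qquad v(t)=1-\sum_{i\in\mathcal S}\alpha_i\mathbf 1_{[0,T_i]}(t),
\]
and its cost accumulates at the rate $v(t)f_0(y,u^*(t))$. At the times $T_i$, $i\notin\mathcal S$, it jumps. Simultaneous jumps are performed in the order of their indices.
\begin{itemize}
\item For $i\in\mathcal I$, the point is carried by the flow of $g(\cdot,u_i)$ for time $\alpha_i$. The integral of $f_0(\cdot,u_i)$ along this arc is added to the cost.
\item For $i\in\mathcal D$, the point $y$ is replaced by $\Psi_{i,\alpha_i}^{-1}(y)$, and $\mu_i\alpha_i$ is added to the cost.
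\end{itemize}
By the implicit function theorem, the local inverse $\Psi_{i,s}^{-1}(y)$ exists and is $C^1$ in $(s,y)$ near $(0,y^*(T_i))$. Its derivative in $s$ at that point is $-(\xi_i,\eta_i)$.

Let $Y(w)$ be the position at $\bar T$ and $K(w)$ the total cost. For $h\ge\bar T$, set
\[
G(w,h)=K(w)+J^{\bar T}(Y(w);h),\qquad F(w,h)=l(b)+G(w,h)-W_*.
\]
Note that $Y(w_*)=y^*(\bar T)$, $K(w_*)=J_*(\bar T)$, and
\begin{equation}\label{base}
F(w_*,h)=-R(h)\to0\quad\text{as }h\to\infty.
\end{equation}

\begin{lemma}\label{der}
The maps $K$ and $Y$ are $C^1$ near $w_*$. For every solution $(p,\lambda)$, $p=(-H^*,\psi)$, of \eqref{adj} along $y^*$,
\[
\lambda\nabla K(w_*)-p(\bar T)\nabla Y(w_*)=\big(-\psi(0),\,a_1(p,\lambda),\dots,a_N(p,\lambda)\big).
\]
\end{lemma}

\begin{proof}
The pair $(Y,K)$ is a finite composition of jumps and of solution maps of differential equations. Each of these is $C^1$ in the initial point and in $\alpha$.

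Differentiate the construction at $w_*$ in a direction $(b',\alpha')$. Let $y'(t)$, $K'(t)$, $v'(t)$ be the variations of the position, the accumulated cost and the speed. Put $Q(t)=\lambda K'(t)-p(t)y'(t)$. Initially $Q=-\psi(0)b'$. Between jumps, the linearized equations and \eqref{adj} give
\[
\dot Q=v'\,(\lambda f_0-pg)=\sum_{i\in\mathcal S}\alpha_i'\mathbf 1_{[0,T_i]}\,(pg-\lambda f_0),
\]
where $g$ and $f_0$ are evaluated at $(y^*(t),u^*(t))$. At $\alpha_i=0$, the $i$th jump is the identity and costs nothing. It therefore adds $\alpha'_i(g,f_0)(y^*(T_i),u_i)$ to $(y',K')$ if $i\in\mathcal I$, and $\alpha'_i(-\xi_i,-\eta_i,\mu_i)$ if $i\in\mathcal D$. In both cases it adds $\alpha_i'a_i(p,\lambda)$ to $Q$. Hence $Q(\bar T)=-\psi(0)b'+\sum_i\alpha_i'a_i(p,\lambda)$.
\end{proof}

The path is not a trajectory of \eqref{P}. Nevertheless, if it is cheaper than $(x^*,u^*)$, then so is some genuine process with a shifted horizon. The shift is given by the linear functional
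\[
\Lambda\alpha=\Lambda_0\alpha+\sum_{i\in\mathcal D}\nu_i\alpha_i,\qquad
\Lambda_0\alpha=\sum_{i\in\mathcal I}\alpha_i-\sum_{i\in\mathcal S}T_i\alpha_i-\sum_{i\in\mathcal D}\xi_i\alpha_i.
\]

\begin{lemma}\label{comp}
There is $\rho\in(0,1]$ such that $K$ and $Y$ are $C^1$ on a neighbourhood of the ball $|w-w_*|\le\rho$, and the following holds. For every $\eps\in(0,\rho]$ there is $h_\eps\ge\bar T$ such that
\[
F(w,h)<-\eps\quad\Longrightarrow\quad W(h+\Lambda\alpha)<W_*-\eps/2
\]
for all $h\ge h_\eps$ and all $w=(b,\alpha)\in\C\times\R_+^N$ with $|w-w_*|\le\rho$.
\end{lemma}

\begin{proof}
At each stage of the construction, define the \emph{budget}
\[
c=W_*-\eps-l(b)-(\text{the cost accumulated so far}).
\]
As $(w,\eps)\to(w_*,0)$, the position $y_i^+$ and the budget $c_i^+$ just after the $i$th jump tend to $y^*(T_i)$ and $R(T_i)$. Choose $\rho$ so small that the smoothness claim holds and, for $|w-w_*|\le\rho$ and $0<\eps\le\rho$,
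\begin{gather*}
v\ge\tfrac12,\qquad|\Lambda_0\alpha|+\sum_{i\in\mathcal D}|\nu_i\alpha_i|\le1,\\
|\alpha_i|\le\delta_i,\qquad|y_i^+-y^*(T_i)|\le\delta_i,\qquad|c_i^+-R(T_i)|\le\delta_i/2\qquad(i\in\mathcal D).
\end{gather*}
Then choose $h_\eps$ so large that, for all $i\in\mathcal D$,
\[
h_\eps-1\ge1/\delta_i,\qquad\sum_{j\in\mathcal D}\ \sup_{\theta\ge h_\eps-1}\omega_j(\theta)\le\tfrac12\min\{\eps,\delta_i\}.
\]

Let $w$ and $h$ be as in the statement, with $F(w,h)<-\eps$. We traverse the path backwards and maintain the inequality
\begin{equation}\label{ind}
V(y;\theta)<c+\pi.
\end{equation}
Here $y$ and $c$ are the current position and budget, while the horizon $\theta$ and the error $\pi\ge0$ are updated on the way.

The time coordinate of $Y(w)$ is $\bar T+\Lambda_0\alpha$. Thus $J^{\bar T}(Y(w);h)$ is the cost of a genuine process from $Y(w)$ with horizon $h+\Lambda_0\alpha$, driven by a time shift of $u^*$. The inequality $F(w,h)<-\eps$ says that this cost is less than the final budget. So \eqref{ind} holds at $\bar T$ with $\theta=h+\Lambda_0\alpha$ and $\pi=0$.

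Since $v$ is positive and piecewise constant, an arc between jumps becomes a genuine process of the same cost when it is parametrized by its time coordinate. An inserted arc is a genuine process because $\alpha_i\ge0$. By concatenation, \eqref{ind} passes from the end of any such arc to its beginning, with the same $\theta$ and $\pi$.

Consider a displacement $i\in\mathcal D$. The position before it is $\Psi_{i,\alpha_i}(y_i^+)$, and the budget before it is $c_i^++\mu_i\alpha_i$. Apply \eqref{imp} with $y=y_i^+$, $s=\alpha_i$, and $c_i^++\pi$ in place of $c$. This gives \eqref{ind} before the jump, with $\theta$ replaced by $\theta+\nu_i\alpha_i$ and $\pi$ by $\pi+\omega_i(\theta)$. The application is legitimate: by the choice of $\rho$ and $h_\eps$, at every stage $|\theta-h|\le1$ and $\pi\le\frac12\min\{\eps,\delta_i\}$.

At the start of the path we arrive at $V(0,b;h+\Lambda\alpha)<W_*-\eps-l(b)+\eps/2$. Since $b\in\C$, the claim follows.
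\end{proof}

\section{Proof of Theorem~\ref{main}}\label{s5}

We treat two cases together. In the \emph{general case} the process is $\tau$-optimal, and in the \emph{uniform case} it is uniformly overtaking optimal.

\subsection{Reduction to finitely many variations}

Identify a solution $(p,\lambda)$ of \eqref{adj} along $y^*$ with the vector $z=(p(0),\lambda)\in\R^{m+2}$. In the general case, let $\mathcal K$ be the set of unit vectors $z$ that satisfy \eqref{zero} and are $\theta$-limiting for some $\theta$ with $\theta_n-\tau_n\to0$. In the uniform case, let $\mathcal K$ be the set of unit vectors that satisfy \eqref{zeroL} and are $\tau$-limiting.

The set $\mathcal K$ is compact. Indeed, \eqref{zero} and \eqref{zeroL} are closed conditions, since the subdifferentials are compact and the cones are closed. The limiting property says that, for every $\eps>0$, there are $k>1/\eps$, $h\geq0$, $y\in\Y$ and $\lambda'>0$ with
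\[
|h-\tau_k|+|y-y^*(0)|+|J^0(y;h)-J_{**}|+\big|\lambda'(-\nabla J^0(y;h),1)-z\big|<\eps,
\]
where $h=\tau_k$ in the uniform case. This is also a closed condition on $z$.

We shall find $z\in\mathcal K$ such that $a(z)\ge0$ for every elementary variation. By compactness, it suffices to do so for an arbitrary finite family of variations. Fix such a family, and use the notation of Section~\ref{s4}.

\subsection{Constructing the auxiliary sequence}

Put $\gamma_n=\rho/(2n)$. We claim that, for every $n$, there are $k_n\ge n$, $h_n\ge\bar T$, $w_n=(b_n,\alpha^n)$ and vectors $\zeta_n,\zeta_n'$ such that
\begin{subequations}
\begin{gather}
|w_n-w_*|\le\gamma_n,\qquad|h_n-\tau_{k_n}|\le(\|\Lambda\|+1)\gamma_n,\qquad|F(w_n,h_n)|\le\gamma_n,\label{a1}\\
\Big|\frac{\partial G}{\partial b}(w_n,h_n)+\zeta_n+\zeta'_n\Big|\le2\gamma_n,\qquad
\frac{\partial G}{\partial\alpha_i}(w_n,h_n)\ge-2\gamma_n\quad(1\le i\le N).\label{a2}
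\end{gather}
\end{subequations}
In the general case, $\zeta_n\in\partial_Cl(b_n)$ and $\zeta_n'\in\R_+\partial_Cd_\C(b_n)$. In the uniform case, $h_n=\tau_{k_n}$, $b_n\in\C$, $\zeta_n\in\partial_Ll(b_n)$, and $\zeta'_n\in N_L^\C(b_n)$.

Fix $n$. Write $\gamma=\gamma_n$ and $\eps=\gamma^2/3$, let $B$ be the closed ball of radius $\gamma$ centred at $w_*$, and put $D=\C\times\R^N_+$.

\medskip
\emph{The general case.} Let $I=\{h:|h-\tau_k|\le(\|\Lambda\|+1)\gamma\}$. By \eqref{base} and $\tau$-optimality, we can take $k=k_n\ge n$ so large that
\[
F(w_*,h)\le\eps\quad\forall h\in I,\qquad\min I\ge h_{\eps/2},\qquad W(\tau_k)\ge W_*-\eps/4.
\]
Lemma~\ref{comp}, applied with $\eps/2$, shows that
\begin{equation}\label{barrier}
F(w,h)\ge-\eps/2\quad\text{if } w\in D,\ |w-w_*|\le\rho,\ h\in I,\ h+\Lambda\alpha=\tau_k.
\end{equation}
Let $M>0$ be a common Lipschitz constant of the functions $F(\cdot,h)$, $h\in I$, on the ball $|w-w_*|\le\rho$. Put
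\[
\sigma=\frac{\eps}{2M},\qquad d(w)=d_\C(b)+\sum_{i=1}^N\max\{-\alpha_i,0\}.
\]

We verify hypothesis (ii) of Lemma~\ref{pass}. Let $w(h)=(b(h),\alpha(h))$ be a continuous map from $I$ to $B$ with $d(w(\cdot))\le\sigma$. Let $\alpha^+(h)$ be the componentwise positive part of $\alpha(h)$. Since $|\Lambda\alpha^+(h)|\le\|\Lambda\|\gamma$, the continuous function
\[
h\mapsto h+\Lambda\alpha^+(h)-\tau_k
\]
is negative at the left end of $I$ and positive at the right end. Fix a zero $h$ of this function. Let $\hat b$ be a point of $\C$ nearest to $b(h)$, and put $\hat w=(\hat b,\alpha^+(h))$. Then $\hat w$ is a point of $D$ nearest to $w(h)$. As $w_*\in D$, we get $|\hat w-w_*|\le2\gamma\le\rho$. Also, $|\hat w-w(h)|\le d(w(h))\le\sigma$. By \eqref{barrier},
\[
F(w(h),h)\ge F(\hat w,h)-M\sigma\ge-\eps.
\]

Lemma~\ref{pass}, with $F_0(w)=l(b)-W_*$, now gives a point $(w_n,h_n)$ that satisfies \eqref{a1}, and an element of $\Sigma(w_n,h_n)$ of norm at most $2\gamma$. Since $\partial_Cd(w)\subset\partial_Cd_\C(b)\times[-1,0]^N$, the components of this element yield \eqref{a2}.

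\medskip
\emph{The uniform case.} Now $W(\theta)\to W_*$ as $\theta\to\infty$. By Lemma~\ref{comp} and \eqref{base}, for some $k=k_n\ge n$ we have $F(\cdot,\tau_k)\ge-\eps$ on $D\cap B$ and $F(w_*,\tau_k)\le\eps$. Let $w_n$ minimize $F(w,\tau_k)+\gamma|w-w_*|$ on the compact set $D\cap B$. Comparison with $w_*$ gives $|F(w_n,\tau_k)|\le\eps$ and $|w_n-w_*|\le2\eps/\gamma<\gamma$. So $w_n$ is a local minimizer on $D$, and the set
\[
\nabla_wG(w_n,\tau_k)+\big(\partial_Ll(b_n)+N_L^\C(b_n)\big)\times(-\infty,0]^N
\]
contains a vector of norm at most $\gamma$. This proves \eqref{a1} and \eqref{a2} with $h_n=\tau_k$.

\subsection{Backtracking}

Let $y_n(\cdot)$ be the solution of \eqref{state} with $y_n(\bar T)=Y(w_n)$. Since $Y(w_n)\to y^*(\bar T)$, we have $y_n\to y^*$ uniformly on $[0,\bar T]$. By \eqref{a1}, $G(w_n,h_n)\to J_{**}$, and therefore
\[
J^0(y_n(0);h_n)=J^0(y_n(0);\bar T)-K(w_n)+G(w_n,h_n)\to J_{**}.
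\]
Put $p_n(t)=-\lambda_n\nabla J^t(y_n(t);h_n)$, where $\lambda_n>0$ is chosen so that $|(p_n(0),\lambda_n)|=1$. Passing to a subsequence, we may assume that $k_n$ increases and that $(p_n(0),\lambda_n)$ tends to a unit vector $z=(p(0),\lambda)$. This $z$ has the limiting property required in the definition of $\mathcal K$.

By \eqref{cauchy}, $(p_n,\lambda_n)$ solves \eqref{adj} along $y_n$. The coefficients of these linear equations converge in $L^1(0,\bar T)$ by dominated convergence, so $p_n(\bar T)\to p(\bar T)$. The chain rule and Lemma~\ref{der} give
\begin{align*}
\lambda_n\nabla_wG(w_n,h_n)&=\lambda_n\nabla K(w_n)-p_n(\bar T)\nabla Y(w_n)\\
&\to\big(-\psi(0),a_1(z),\dots,a_N(z)\big).
\end{align*}
Multiply \eqref{a2} by $\lambda_n\le1$ and pass to the limit. We obtain $a_i(z)\ge0$ for all $i$, and $\lambda_n\zeta_n+\lambda_n\zeta_n'\to\psi(0)$.

Along a further subsequence, the bounded sequence $\zeta_n$ tends to some $\zeta$, and then $\lambda_n\zeta'_n\to\psi(0)-\lambda\zeta$. In the general case, $\zeta\in\partial_Cl(b_*)$ and $\psi(0)-\lambda\zeta\in\widetilde N^\C(b_*)$. In the uniform case, $\zeta\in\partial_Ll(b_*)$ and $\psi(0)-\lambda\zeta\in N_L^\C(b_*)$. Thus $z\in\mathcal K$, as required for the finite family.

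\subsection{The maximum condition and the Michel condition}

We now have $(p^*,\lambda^*)\in\mathcal K$ such that $a(p^*,\lambda^*)\ge0$ for all elementary variations. Observe that
\[
p^*(t)g(y^*(t),u)-\lambda^*f_0(y^*(t),u)=H(y^*(t),u,\psi^*(t),\lambda^*)-H^*(t).
\]
The insertions say that this expression is nonpositive, which is \eqref{max1}. The slowdowns say that, for $u=u^*(t)$, its integral over every $[0,T]$ is nonnegative. Together these give \eqref{max2}. The displacements give \eqref{ineq}.

If $\psi^*$ and $\lambda^*$ were both zero, \eqref{max2} would give $H^*\equiv0$, contrary to $|(p^*(0),\lambda^*)|=1$. All the properties asserted in the theorem are invariant under multiplication of $(p^*,\lambda^*)$ by a positive number, so we may take $\lambda^*\in\{0,1\}$.

Finally, in the discounted case, $V(t\pm s,x;\theta\pm s)=e^{\mp rs}V(t,x;\theta)$. Hence $(\pm1,0,\mu)$ is a tail direction at $T$ for every $\mu>\mp rR(T)$, with $X=x$, $\nu=\pm1$ and $\omega=0$. By \eqref{ineq}, $\pm H^*(T)\le\mp\lambda^*rR(T)$ for both signs. Thus $-H^*(T)=\lambda^*rR(T)$, which tends to zero by \eqref{conv}. This is \eqref{michel}, and the theorem is proved.\hfill$\Box$

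\begin{thebibliography}{99}

\bibitem{AR} A.~Ambrosetti, P.H.~Rabinowitz, Dual variational methods in critical point theory and applications, J. Funct. Anal. 14 (1973), 349--381.

\bibitem{AK} S.M.~Aseev, A.V.~Kryazhimskii, The Pontryagin maximum principle and optimal economic growth problems, Proc. Steklov Inst. Math. 257 (2007), 1--255.

\bibitem{AV} S.M.~Aseev, V.M.~Veliov, Another view of the maximum principle for infinite-horizon optimal control problems in economics, Russian Math. Surveys 74 (2019), 963--1011.

\bibitem{CF} P.~Cannarsa, H.~Frankowska, Value function, relaxation, and transversality conditions in infinite horizon optimal control, J. Math. Anal. Appl. 457 (2018), 1188--1217.

\bibitem{Chang} K.-C.~Chang, Variational methods for non-differentiable functionals and their applications to partial differential equations, J. Math. Anal. Appl. 80 (1981), 102--129.

\bibitem{Clarke} F.H.~Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

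\bibitem{CV} F.H.~Clarke, R.B.~Vinter, The relationship between the maximum principle and dynamic programming, SIAM J. Control Optim. 25 (1987), 1291--1311.

\bibitem{CC} B.~Cornet, M.-O.~Czarnecki, Existence of generalized equilibria, Nonlinear Anal. 44 (2001), 555--574.

\bibitem{DM} A.Ya.~Dubovitskii, A.A.~Milyutin, Extremum problems in the presence of restrictions, USSR Comput. Math. Math. Phys. 5:3 (1965), 1--80.

\bibitem{Halkin} H.~Halkin, Necessary conditions for optimal control problems with infinite horizons, Econometrica 42 (1974), 267--272.

\bibitem{Kam} T.~Kamihigashi, Necessity of transversality conditions for infinite horizon problems, Econometrica 69 (2001), 995--1012.

\bibitem{Kh15} D.V.~Khlopin, Necessity of limiting co-state arc in Bolza-type infinite horizon problem, arXiv:1407.0498; Optimization 64 (2015).

\bibitem{Kh17} D.V.~Khlopin, On Hamiltonian as limiting gradient in infinite horizon problem, arXiv:1503.00161; J. Dyn. Control Syst. 23 (2017).

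\bibitem{Kh19} D.V.~Khlopin, Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions, arXiv:1910.12092.

\bibitem{Michel} P.~Michel, On the transversality condition in infinite horizon optimal problems, Econometrica 50 (1982), 975--986.

\bibitem{Sei} A.~Seierstad, Necessary conditions for nonsmooth, infinite-horizon optimal control problems, J. Optim. Theory Appl. 103 (1999).

\bibitem{SS} A.~Seierstad, K.~Syds\ae ter, Conditions implying the vanishing of the Hamiltonian at infinity in optimal control problems, Optim. Lett. 3 (2009), 507--512.

\bibitem{Torres} D.F.M.~Torres, On the Noether theorem for optimal control, Eur. J. Control 8 (2002), 56--63.

\bibitem{Vinter} R.~Vinter, Optimal Control, Birkh\"auser, Boston, 2000.

\bibitem{Ye} J.J.~Ye, Nonsmooth maximum principle for infinite-horizon problems, J. Optim. Theory Appl. 76 (1993), 485--500.

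\end{thebibliography}

\end{document}
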